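# Closing Nonlinear Heat Dynamics between Submanifolds with Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A heated part is often driven on one surface and measured on another, and the volume in between stores the history of the source. For linear conduction, the Green's Observation Operator (GObO) compresses this history into a recurrent state. We determine how large such a state must be when conductivity and heat capacity depend on temperature. For every uniformly elliptic measurable medium in $\mathbb R^d$ and every smooth nondegenerate material law, accuracy $\varepsilon$ over all bounded sources and all times takes $\varepsilon^{-\gamma}$ states, up to logarithmic factors. If the submanifolds meet in dimension $m$, then $\gamma=m$ when the diffusivity does not depend on temperature, and $\gamma=\max\{m,(d-1)/3\}$ for every other law. In three dimensions, an arbitrarily weak variation of the diffusivity thus raises the memory of a single sensor from polylogarithmic to $\varepsilon^{-2/3}$. The lower bound holds for all continuous recurrent models. The upper bound is attained by a GObO with pointwise feedback at interior ports, whose linear part is shared by all material laws.

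## 1 Introduction

Thermal processes are usually controlled and monitored through surfaces. In metal additive manufacturing, a laser heats one face of a part, and a camera or thermocouple records the response. An online predictor must carry enough information about the hidden volume to continue its forecast. The size of this state limits how cheap the predictor can be.

Tauberschmidt et al. (2026) introduced GObO for linear problems of this kind. It represents the Green's kernel between the source and observation submanifolds by a sum of exponentials, which gives a finite streaming state.

The thermal properties of a metal, however, change with temperature. If conductivity and heat capacity vary in proportion, those authors recover the response exactly through the Kirchhoff transform. When only the conductivity varies, they propose a correction based on the observed trace, without an error bound. They leave more general nonlinear dynamics open.

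We determine the memory that this nonlinear problem requires. Our main contributions are:

- We prove a **sharp memory law**, valid for each individual medium and material law (Theorem 1).
- We construct a **nonlinear closure of optimal order**, with an error bound that is uniform in time. Changing the material law changes only scalar functions in the model (Propositions 1 and 2).
- We prove **two obstructions**. No continuous recurrent model has a smaller exponent (Proposition 3). Outside the Kirchhoff case, no correction computed from the restricted kernel alone is exact in general (Theorem 2).

## 2 Nonlinear prediction between submanifolds needs its own theory

### 2.1 Memory measures how far a trace is from being closed

In an insulated domain $\Omega\subset\mathbb R^d$, consider

$$
\mathsf c(u)\,\partial_tu=\nabla\cdot\big(\alpha(x)\,\mathsf k(u)\nabla u\big)+f\sigma,\qquad u(\cdot,0)=0. \tag{1}
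$$

Here $\alpha$ is the medium, $(\mathsf k,\mathsf c)$ is the material law, and $\sigma$ is surface measure on a source hypersurface $\Sigma_S$. If $\Sigma_S\subset\partial\Omega$, then $f$ is an inward flux. We observe $u$ on $\Sigma_O$.

A *streaming model with $n$ states* has a state $\xi(t)\in\mathbb R^n$ with a fixed initial value and three properties:

1. For $s<t$, the state $\xi(t)$ is determined by $s$, $t$, $\xi(s)$ and $f|_{(s,t)}$.
2. The state $\xi(t)$ depends continuously on $f$ in the supremum norm.
3. The prediction $\hat u(\cdot,t)$ is determined by $t$ and $\xi(t)$.

The *memory* $N(\varepsilon)$ is the least $n$ for which some model satisfies $|\hat u-u|\le\varepsilon$ on $\Sigma_O\times[0,\infty)$ for every measurable source with $|f|\le1$.

Let $\mathcal C(r)$ be the largest size of an $r$-separated subset of $\{y\in\Sigma_S:\operatorname{dist}(y,\Sigma_O)\le r\}$. The pair has *contact dimension* $m$ if $1+\mathcal C(r)\asymp r^{-m}$ for $0<r\le1$. Coinciding hypersurfaces have $m=d-1$, and transversal ones have $m=d-2$. Disjoint submanifolds and single sensors have $m=0$.

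### 2.2 Linear tools do not count nonlinear states

In a linear system, the future effect of a hidden state does not depend on later sources. States whose free evolution is barely observed can therefore be discarded. In (1), a later source can interact with such a state and make it visible. Singular values of the linear kernel do not measure this effect.

## 3 A primer on the Kirchhoff transform

Put $\theta=\Theta(u)=\int_0^u\mathsf k$ and define $\beta$ by $\beta(\Theta(u))=\int_0^u\mathsf c$. With the Neumann operator $A=-\nabla\cdot\alpha\nabla$, equation (1) becomes

$$
\partial_t\beta(\theta)+A\theta=f\sigma. \tag{2}
$$

This is linear exactly when the diffusivity $\mathsf k/\mathsf c$ is constant, which we call the *Kirchhoff case*. Rescaling time multiplies $\beta$ by a constant and leaves $N(\varepsilon)$ unchanged. We may therefore assume $0<b_-\le\beta'\le1$.

Let $\mathcal K=(\partial_t+A)^{-1}$ be the causal Green's operator. Set $\mathcal M=\partial_t\mathcal K$ and $\Phi(\theta)=\theta-\beta(\theta)$. Then

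$$
\theta=\mathcal K(f\sigma)+\mathcal M\Phi(\theta),\qquad \operatorname{Lip}\Phi\le1-b_-. \tag{3}
$$

The nonlinearity is thus a feedback through the linear kernel, acting throughout the volume.

## 4 Optimal nonlinear closure

This section states the results informally. Appendix A contains the precise statements and proofs.

### 4.1 Contact and nonlinearity determine the memory

**Theorem 1** (Memory law, *informal*). *For every medium and every smooth law, $N(\varepsilon)$ equals $\varepsilon^{-\gamma}$ up to logarithmic factors, where*

$$
\gamma=\begin{cases}m&\text{if }\mathsf k/\mathsf c\text{ is constant},\\[2pt] \max\{m,(d-1)/3\}&\text{otherwise.}\end{cases} \tag{4}
$$

For $d=3$, this covers the three heat geometries used to test GObO.

| Observation | $m$ | Kirchhoff case | Every other law |
|---|---|---|---|
| Heated face | 2 | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Orthogonal plane | 1 | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
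| Parallel plane, or one sensor | 0 | polylogarithmic | $\varepsilon^{-2/3}$ |

### 4.2 Sources can be compressed to a graded surface mesh

A bounded source that oscillates on the time scale $h^2$ creates a fluctuation of size $h$ in a layer of depth $h$. Linear conduction damps it before it reaches a distant sensor. Its square does not average out and has integral of order $h^3$. This suggests the resolution $h\approx\varepsilon^{1/3}$ far from $\Sigma_O$.

**Proposition 1** (Source compression, *informal*). *At distance $\rho$ from $\Sigma_O$, it suffices to keep polylogarithmically many filtered source moments per surface cell of size $\varepsilon^{1/3}(\varepsilon+\rho)^{2/3}$.*

### 4.3 Interior ports close the dynamics for all laws

For compressed sources $\tilde f$, the temperature stays close to one linear space $V$ that does not depend on the law. We discretize (3) in $V$ by

$$
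\dot\xi_i=-\lambda_i\xi_i+U_i\tilde f-\lambda_iC_i\Phi_V(\vartheta),\qquad
\vartheta=\sum_i\big(\xi_i+C_i\Phi_V(\vartheta)\big). \tag{5}
$$

The sums $\sum_ie^{-\lambda_i\tau}U_i$ and $\sum_ie^{-\lambda_i\tau}C_i$ are GObO kernels with fixed real rates. The map $\Phi_V$ evaluates $\Phi$ at finitely many interior points, the *ports*.

**Proposition 2** (Closure, *informal*). *Model (5) reaches accuracy $\varepsilon$ with $\varepsilon^{-\max\{m,(d-1)/3\}}$ states and ports, up to logarithms. Its rates, matrices and ports do not depend on the law.*

### 4.4 A weak quadratic interaction forces polynomial memory

If a model has too few states, two opposite heat patterns of scale $h$ lead to the same state. A common second pulse interacts differently with them and shifts a distant measurement by order $h^5$. Repeating this $h^{-2}$ times accumulates a discrepancy of order $h^3$ that the model cannot detect.

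**Proposition 3** (Lower bounds, *informal*). *Every law has $N(\varepsilon)\ge c\varepsilon^{-m}$. Outside the Kirchhoff case, also $N(\varepsilon)\ge c\varepsilon^{-(d-1)/3}$.*

### 4.5 The restricted kernel alone cannot supply the correction

Model (5) uses the Green's kernel at interior points. Some information beyond the restricted kernel is necessary.

**Theorem 2** (Kernel reuse, *informal*). *There are two layered media with the same linear kernel between opposite faces of a cube whose responses differ for every law outside the Kirchhoff case.*

## 5 Related Work

**Memory of linear systems.** Hankel singular values govern linear reduction (Glover et al., 1988) and decay quickly for analytic systems with finitely many inputs or outputs (Opmeer, 2010). Song (2026) obtains matching state bounds for algebraic linear memory. Ishizaka (2026) certifies reductions of coupled linear diffusions. We include the linear branch of (4) for comparison. To our knowledge, matching bounds for (1) with nonconstant diffusivity are new, even in a homogeneous medium.

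**Rough media and reduced models.** Lemma 1 uses the nested-domain iteration of Bebendorf and Hackbusch (2003). Boullé et al. (2022) treat parabolic kernels, and Kalyanaraman et al. (2025) obtain higher-order multiscale rates for linear parabolic equations. We also borrow boundary-graded meshes (Khoromskij and Melenk, 2003), adjoint error weights (Becker and Rannacher, 2001), and positive reduced quadrature (Farhat et al., 2015). Our local spaces consist of products and integrals of linear solutions, in the spirit of regularity structures (Hairer, 2014).

**Lower bounds.** The Borsuk–Ulam method for continuous encoders follows DeVore et al. (1989). Schaeffer (2026) applies it to semilinear PDEs. We apply it repeatedly along one pair of trajectories. The asymmetry behind Theorem 2 is related to thermal rectification in two-layer bodies (Dames, 2009).

## 6 Conclusion

Nonlinear heat conduction between submanifolds can be closed with a state of at most surface order, up to logarithms, in any uniformly elliptic medium. For separated submanifolds, polylogarithmic memory is possible exactly in the Kirchhoff case.

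These results count states for worst-case sources. They do not address training or arithmetic cost, and our logarithmic exponents are large and depend on the contrast. Radiation, advection and sharp phase changes remain open.

## References

- Alt, Luckhaus (1983). Quasilinear elliptic-parabolic differential equations. *Math. Z.*
- Bayer, Teichmann (2006). The proof of Tchakaloff's theorem. *Proc. AMS.*
- Bebendorf, Hackbusch (2003). Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.*
- Becker, Rannacher (2001). An optimal control approach to a posteriori error estimation in finite element methods. *Acta Numerica.*
- Boullé, Kim, Shi, Townsend (2022). Learning Green's functions associated with time-dependent partial differential equations. *JMLR.*
- Dames (2009). Solid-state thermal rectification with existing bulk materials. *J. Heat Transfer.*
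- Davies (1997). Non-Gaussian aspects of heat kernel behaviour. *J. London Math. Soc.*
- DeVore, Howard, Micchelli (1989). Optimal nonlinear approximation. *Manuscripta Math.*
- Farhat, Chapman, Avery (2015). Structure-preserving, stability, and accuracy properties of the energy-conserving sampling and weighting method. *Int. J. Numer. Meth. Eng.*
- Glover, Curtain, Partington (1988). Realisation and approximation of linear infinite-dimensional systems with error bounds. *SIAM J. Control Optim.*
- Hairer (2014). A theory of regularity structures. *Invent. Math.*
- Ishizaka (2026). Information limits for stable reduction of coupled diffusion systems. arXiv:2611.02977.
- Kalyanaraman, Krumbiegel, Maier, Wang (2025). Optimal higher-order convergence rates for parabolic multiscale problems. arXiv:2510.09514.
- Khoromskij, Melenk (2003). Boundary concentrated finite element methods. *SIAM J. Numer. Anal.*
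- Lamberton (1987). Équations d'évolution linéaires associées à des semi-groupes de contractions dans les espaces $L^p$. *J. Funct. Anal.*
- Matoušek (2003). *Using the Borsuk–Ulam Theorem.* Springer.
- Opmeer (2010). Decay of Hankel singular values of analytic control systems. *Systems Control Lett.*
- Pazy (1983). *Semigroups of Linear Operators and Applications to Partial Differential Equations.* Springer.
- Schaeffer (2026). Neural network approximation and structural complexity of semilinear PDEs with lower bounds. arXiv:2610.40384.
- Song (2026). The cost of long memory. arXiv:2610.08816.
- Sturm (1996). Analysis on local Dirichlet spaces III. *J. Math. Pures Appl.*
- Tauberschmidt et al. (2026). Learning PDE dynamics between submanifolds using Green's Observation Operators. arXiv:2610.01697.

## Overview of the Appendix

- Appendix A.1 states the assumptions and the memory law.
- Appendix A.2 proves the regularity estimates.
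- Appendices A.3 and A.4 construct the model.
- Appendices A.5 and A.6 prove the two obstructions.

## A Proofs and Derivations

### A.1 Setting and precise statement

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $\alpha$ be measurable and symmetric, with $0<\alpha_-I\le\alpha\le\alpha_+I$. Let $\Sigma_S\subset\overline\Omega$ be a bi-Lipschitz image of $[0,1]^{d-1}$. Let $\Sigma_O\subset\overline\Omega$ be nonempty and compact, and suppose the pair has contact dimension $m$.

Fix a class $\mathcal L$ of positive laws $\mathsf k,\mathsf c\in C^\infty(\mathbb R)$ by prescribing uniform bounds on these functions, their reciprocals and each derivative. We use the unique weak solution of (2) (Alt and Luckhaus, 1983). Sources and solutions are extended by zero to negative times.

**Theorem 1** (Memory law). *For every such medium and every law in $\mathcal L$, with $\gamma$ as in (4),*

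$$
c\,\varepsilon^{-\gamma}\le N(\varepsilon)\le C\varepsilon^{-\gamma}\log^C(1/\varepsilon)\qquad(0<\varepsilon<\varepsilon_0).
$$

*The constant $C$ depends only on the geometry, $\alpha_\pm$ and $\mathcal L$. The constants $c,\varepsilon_0>0$ may also depend on the medium and the law.*

**Notation.** Put $L=\log(1/\varepsilon)$, and write $X\lesssim Y$ for $X\le CL^CY$. A linear space is *small* if its dimension is $\lesssim1$. A function is *within $\delta$* of a set if its distance from that set is $\lesssim\delta$.

For a function space $E$, let $E^J$ be the span of $1$ and all products of at most $J$ elements of $E$. If $E$ is small and $J$ is fixed, then $E^J$ is small.

Balls are intersected with $\overline\Omega$. A cylinder is $Z=B(x,r)\times(t-r^2,t]$, and $\|w\|_{q,Z}^q=r^{-d-2}\int_Z|w|^q$. *Harmonic* and *caloric* refer to $A$ and $\partial_t+A$, with Neumann conditions on $\partial\Omega$. The heat kernel of $A$ is $G_t$. We fix a lower bound $\lambda_*=\lambda_*(\Omega,\alpha_-)>0$ for its positive eigenvalues.

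**Standard facts.** Let $\mathsf g_s$ be the heat kernel on $\mathbb R^d$ with a sufficiently large constant diffusivity. The following hold on bounded time intervals.

- **(F1)** Let $a(x,t)$ be measurable, symmetric and uniformly elliptic. The Neumann fundamental solution of $\partial_t-\nabla\cdot a\nabla$ at lag $\tau$ is at most $C\mathsf g_\tau(x-y)$. It is at least $c\tau^{-d/2}$ when $|x-y|\le2\sqrt\tau$. Solutions in a cylinder satisfy the scale-invariant $L^2$-to-$C^\nu$ estimate on smaller concentric cylinders, for some $\nu\in(0,1)$ (Sturm, 1996).
- **(F2)** If $b$ is continuous and $b_-\le b(x)\le1$, the kernel of $\partial_s^je^{-sb^{-1}A}$ is continuous and bounded by $Cs^{-j}\mathsf g_s(x-y)$ for $j\le2$ (Sturm, 1996; Davies, 1997).
- **(F3)** The operator $\mathcal M$ is bounded on $L^q(\Omega\times(0,1))$ for $1<q<\infty$ (Lamberton, 1987).

Since $\sigma(B(y,r))\asymp r^{d-1}$ for $y\in\Sigma_S$ and $r\le1$, we have $\int\mathsf g_s(x-y)\,d\sigma(y)\le Cs^{-1/2}$. Schur's test for $G_{1/\Lambda}$ then gives

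$$
\|\mathbf 1_{[0,\Lambda]}(A)\,g\sigma\|_{L^2}^2\le C\Lambda^{1/2}\|g\|^2_{L^2(\sigma)}\qquad(\Lambda\ge1). \tag{6}
$$

In particular, $g\sigma\in H^1(\Omega)^*$.

For a ball $B$ of small radius $r$, let $\mathcal G_B$ invert $A$ in $B$ with zero values on the sphere. The corresponding heat kernel is dominated by $G_s$, so it loses half its mass in time $Cr^2$. Integrating in time shows that $\mathcal G_B(F+g\sigma)$ is continuous in $B$ and that

$$
\|\mathcal G_B(F+g\sigma)\|_\infty\le C\big(r^2\|F\|_\infty+r\|g\|_\infty\big). \tag{7}
$$

### A.2 Regularity in rough media

**Lemma 1.** *Fix $p$. Let $Z'\subset Z$ be concentric cylinders whose radii have a fixed ratio below one. There is a small space $E$ of bounded continuous functions on $Z'$ such that*

$$
\operatorname{dist}_{L^\infty(Z')}(w,E)\le C\varepsilon^p\|w\|_{2,Z}
$$

*for every $w$ that is caloric in $Z$. The same holds for harmonic functions on balls.*

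*Proof.* By (F1), we may shrink $Z$ and use its supremum norm. Let $r$ be its radius. Insert $l$ equally spaced cylinders between $Z$ and $Z'$. Take a parabolic $(cr/l)$-net $X$ of $Z$, so that $|X|\le Cl^{d+2}$.

If $w$ vanishes on $X$ and $c$ is small, the Hölder estimate halves $\sup|w|$ from each cylinder to the next. Such functions form a closed subspace of codimension at most $|X|$ among the bounded caloric functions. By Auerbach's lemma, it is the range of a projection of norm at most $1+2|X|$. Let $E$ be the kernel of this projection. The relative error is at most $2^{-l}(1+2|X|)$, and we take $l=\lceil CL\rceil$. ∎

**Lemma 2.** *If $|f|\le F$, then $\int_t^{t+1}\|\nabla\theta\|_{L^2}^2\le CF^2$, and*

$$
|\theta(x,t)-\theta(x',t')|\le CF\big(|x-x'|+|t-t'|^{1/2}\big)^\nu\qquad(|t-t'|\le1).
$$

*Proof.* The enthalpy $e=\beta(\theta)$ solves the equation in (F1) with $a=\alpha/\beta'(\theta)$ and source $f\sigma$. Testing with $e$ minus its mean and using Poincaré's inequality gives the energy bound.

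In Duhamel's formula, the contribution at lag $\tau\le4$ is bounded by $CF\tau^{-1/2}$. For larger lags its oscillation decays exponentially, by Poincaré's inequality and (F1). Let $\ell$ be the parabolic distance between the two points. Lags below $4\ell^2$ contribute at most $CF\ell$. By (F1), the others contribute at most $CF\int_0^\infty(\ell/\sqrt\tau)^\nu\tau^{-1/2}e^{-c\tau}d\tau\le CF\ell^\nu$. ∎

The next lemma shows that spatial roughness does not limit the time regularity of the linearized equation.

**Lemma 3.** *Let $b$ be continuous, with $b_-\le b\le1$ and $|b(y,s)-b(y,s')|\le\kappa|s-s'|^a$, where $\kappa\ge1$ and $0<a\le\frac12$. For $x\in\overline\Omega$, the problem*

$$
b\,\partial_s\phi+A\phi=0,\qquad\phi(0)=\delta_x
$$

*has a solution with the following bounds. Put $\psi=\partial_s\phi$ and $\varrho=|x-y|+\sqrt s$. For some constant $\phi_\infty$ with $|\phi_\infty|\le C\kappa^C$, and all $s,\tau>0$,*

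$$
\begin{aligned}
|\phi-\phi_\infty|+\varrho^2|\psi|&\le C\kappa^C\varrho^{-d}e^{-cs},\\
|\psi(y,s+\tau)-\psi(y,s)|&\le C\kappa^C\tau^a\varrho^{-d-2-2a}e^{-cs}.
\end{aligned} \tag{8}
$$

*If $\phi$ is extended by zero to $s<0$, then*

$$
\int_{\mathbb R}\int|\phi(y,s+\tau)-\phi(y,s)|\,d\sigma\,ds\le C\kappa^C(\sqrt\tau+\tau). \tag{9}
$$

*Proof. Existence.* By (F2), the semigroups $S_\tau(s)=e^{-sb(\tau)^{-1}A}$ are uniformly analytic on $C(\overline\Omega)$. Their generators share a domain and are Hölder continuous in $\tau$.

The Sobolevskii–Tanabe theorem (Pazy, 1983, Theorem 5.6.1) therefore gives an evolution family $U$ of classical solutions. It satisfies $\|\partial_sU(s,\tau)\|\le C_\kappa/(s-\tau)$ locally in time, and

$$
U(s,\tau)=S_\tau(s-\tau)+\int_\tau^sS_{\tau'}(s-\tau')R(\tau',\tau)\,d\tau'.
$$

Here $R$ is the sum of the iterated Volterra products of $(b(\tau)^{-1}-b(s)^{-1})AS_\tau(s-\tau)$. This operator has a continuous kernel bounded by $C\kappa(s-\tau)^{a-1}\mathsf g_{s-\tau}$.

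Put $s_0=c\kappa^{-1/a}$ with $c$ small. For $s-\tau\le2s_0$, the series converges geometrically. The integral term then has a continuous kernel bounded by $C\kappa(s-\tau)^a\mathsf g_{s-\tau}$. Let $\phi(y,s)$ be the kernel of $U(s,0)$ at $(y,x)$. It is a classical solution for $s>0$ and tends weakly to $\delta_x$. It is bounded by $C\mathsf g_s(x-y)$ for $s\le2s_0$.

*Short times.* Let $w$ solve the equation on $(0,2s_0]$ with $|w(s)|\le M_s$. Here $M_s$ is either a constant or a multiple of $\mathsf g_s(\cdot-x)$. Fix $s_1$ and put $S=S_{s_1}$. For $s_1/2\le s\le s_1$,

$$
w(s)=S(s-\tfrac{s_1}2)\,w(\tfrac{s_1}2)+\int_{s_1/2}^sS(s-\tau)\Big(1-\frac{b(\tau)}{b(s_1)}\Big)\dot w(\tau)\,d\tau. \tag{10}
$$

Applying $-b(s_1)^{-1}A$ at $s=s_1$ gives

$$
|\dot w(s_1)|\le Cs_1^{-1}M_{s_1}+C\kappa\int_{s_1/2}^{s_1}(s_1-\tau)^{a-1}\,\mathsf g_{s_1-\tau}*|\dot w(\tau)|\,d\tau.
$$

Since $\kappa s_0^a$ is small, the integral operator maps $s^{-1}M_s$ to at most half of itself. It does the same to the a priori bound $C's^{-1-d/2}$ on $|\dot w|$. Iteration yields $|\dot w(s)|\le Cs^{-1}M_s$.

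For $\delta\le s_1/4$, we use (10) to evaluate $w(s_1-\delta)-w(s_1)+\delta\dot w(s_1)$. The operator that acts at lag $v$ is $\mathbf 1_{v>\delta}S(v-\delta)-S(v)+\delta\dot S(v)$. By (F2), it maps functions bounded by $M_{s_1-v}$ to functions bounded by $C\min\{\delta/v,\delta^2/v^2\}M_{s_1}$. Integrating against $\kappa v^a/s_1$ gives

$$
|w(s_1-\delta)-w(s_1)+\delta\dot w(s_1)|\le C(\delta/s_1)^{1+a}M_{s_1}.
$$

For $\tau\le s/8$, compare both $\dot w(s)$ and $\dot w(s+\tau)$ with $(w(s)-w(s-\tau))/\tau$. We obtain

$$
|\dot w(s+\tau)-\dot w(s)|\le C\tau^as^{-1-a}M_{s+\tau}.
$$

*Long times.* We have $\frac d{ds}\langle A\phi,\phi\rangle=-2\int b^{-1}|A\phi|^2\le-2\lambda_*\langle A\phi,\phi\rangle$. Poincaré's inequality and the kernel bound for $U$ give $\operatorname{osc}\phi(s)\le C\kappa^Ce^{-\lambda_*s}$ for $s\ge s_0/2$. By the maximum principle, the ranges of $\phi(s)$ are nested, so they shrink to a constant $\phi_\infty$. For $s\ge s_0$, we apply the short-time estimates to $\phi-\phi_\infty$, starting at time $s-s_0/2$.

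*Conclusion.* Note that $\mathsf g_s(x-y)\le C_js^{j/2}\varrho^{-d-j}$ for every $j\ge0$. This proves the first line of (8), and the second when $\tau\le c\min\{s,s_0\}$. If $\tau\ge cs_0$, the second line follows from the first after decreasing the decay rate. If $cs\le\tau\le cs_0$, apply $|\psi|\le Cs^a\varrho^{-d-2-2a}$ at each of the two times.

Finally, (8) gives $\int|\phi|\,d\sigma\le C\kappa^Cs^{-1/2}$ for $s\le2$, and $\int|\psi|\,d\sigma\le C\kappa^Cs^{-3/2}$. Splitting at $s=\tau$ proves (9) for $\tau\le1$. Subadditivity proves it for larger $\tau$. ∎

**Lemma 4.** *Let $\theta,\tilde\theta$ solve (2) with sources $f,\tilde f$ that are bounded by $F\ge1$ and vanish before some time. Fix $(x,t)$ and set*

$$
b(y,s)=\int_0^1\beta'\big(\lambda\theta+(1-\lambda)\tilde\theta\big)(y,t-s)\,d\lambda.
$$

*Then Lemma 3 applies with $a=\frac12$ and $\kappa=CF^C$, and*

$$
\beta(\theta(x,t))-\beta(\tilde\theta(x,t))=\int_0^\infty\!\!\int\phi(y,s)\,(f-\tilde f)(y,t-s)\,d\sigma\,ds. \tag{11}
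$$

*Moreover, $|\theta(x,t+\tau)-\theta(x,t)|\le CF^C\sqrt\tau$ for $0<\tau\le1$.*

*Proof.* By Lemma 2, Lemma 3 applies with $a=\nu/2$ and $\kappa=CF$. The difference $w=\theta-\tilde\theta$ solves $\partial_t(bw)+Aw=(f-\tilde f)\sigma$. Testing with the time-reversed $\phi$ gives (11).

Take $\tilde f=f(\cdot,\cdot+\tau)$, move the shift onto $\phi$, and use (9). This proves the last assertion. Applied to both $\theta$ and $\tilde\theta$, that assertion allows $a=\frac12$. ∎

### A.3 Compression of the source

Write $\gamma_*=\max\{m,(d-1)/3\}$.

**The mesh.** Define

$$
h(x)=\tfrac1{100}\varepsilon^{1/3}\big(\varepsilon+\operatorname{dist}(x,\Sigma_O)\big)^{2/3},\qquad
D=h+\tfrac1{100}\operatorname{dist}(\cdot,\Sigma_S),\qquad H=\min\{D,\varepsilon^{1/6}\}.
$$

Let $\mathcal Q$ consist of the maximal half-open dyadic cubes $Q$ that meet $\overline\Omega$ and have diameter $r=r_Q\le\inf_QH$. Choose $x_Q\in Q\cap\overline\Omega$ and write $B_j=B(x_Q,jr)$. Since $H$ is $\frac1{50}$-Lipschitz, $H\asymp r$ on $B_5$. Thus $r\ge c\varepsilon$, and $B_4$ meets boundedly many cubes, all of comparable size.

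To count the cubes, note that $D(x)^{d-1}\le C\sigma(B(x,CD(x)))$. For $y\in\Sigma_S$ in this ball, $D(x)\ge c(h(y)+|x-y|)$. Fubini's theorem therefore bounds $\int D^{-d}dx$, over a bounded neighborhood of $\Omega$, by $C\int h^{1-d}d\sigma$. The part of $\Sigma_S$ within distance $\rho$ of $\Sigma_O$ has measure at most $C\rho^{d-1-m}$. Summing over dyadic $\rho\in[\varepsilon,C]$ gives

$$
|\mathcal Q|\le C\varepsilon^{-d/6}+C\varepsilon^{-(d-1)/3}\sum_\rho\rho^{(d-1)/3-m}\lesssim\varepsilon^{-\gamma_*}. \tag{12}
$$

**The filter.** Let $Q$ meet $\Sigma_S$. Lemma 1 with $p=3$ gives spaces $\mathcal H$ and $\mathcal H'$ for harmonic functions on the pairs $B_3\subset B_4$ and $B_2\subset B_3$. Fix an integer $J_0\ge1/\nu$ and define the small space

$$
W_Q=\mathbb R+\mathcal H'+\mathcal G_{B_3}\mathcal H^{J_0}.
$$

Auerbach's lemma gives a projection of $L^1(Q,\sigma)$ onto the restriction of $W_Q$, with norm at most $\dim W_Q$. Let $\Pi$ act on each $L^\infty(Q,\sigma)$ by its adjoint. Then $\Pi$ has norm and rank $\lesssim1$ on each cube, and $f-\Pi f$ annihilates $W_Q$.

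On $Q$, set $\tilde f=\varphi_Q*\Pi f$, where $\varphi_Q(t)=r^{-2}\varphi(t/r^2)$ and $\varphi$ has Laplace transform $(1+z)(1+z/l)^{-l}$. Here $l=\lceil C_1L\rceil$, and $C_1$ is fixed in Lemma 5. The convolution is realized by a chain of $l$ first-order filters. Differentiating one exponential factor costs at most $2l$ in total variation, so

$$
\int\varphi=1,\quad\int t\varphi=0,\quad\int(1+t^2)|\varphi|\le Cl,\quad\|\varphi^{(j)}\|_{L^1}\le(1+2l)(2l)^j\quad(j\le l-2). \tag{13}
$$

**Proposition 1** (Source compression). *This filter has $\lesssim\varepsilon^{-\gamma_*}$ states. If $|f|\le1$, then $|\tilde f|\lesssim1$, and $|\theta-\tilde\theta|\lesssim\varepsilon$ on $\Sigma_O\times\mathbb R$ for every law in $\mathcal L$.*

*Proof.* The first two claims follow from (12) and (13). Fix $x\in\Sigma_O$ and $t$. We estimate (11).

*Approximation of $\phi$.* Suppose $\varrho_Q:=|x-x_Q|+\sqrt s\ge10r$, and put $M=\varrho_Q^{-d-3}e^{-cs}$ with $c$ small. We claim that

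$$
\operatorname{dist}_{L^\infty(B_2)}(\phi(s),W_Q)\lesssim r^3M. \tag{14}
$$

Consider $B_4\times[s,s+r^2]$. By (8), both $|\phi-\phi_\infty|$ and $|\psi|$ are $\lesssim M$ there, and $\psi$ varies in time by $\lesssim rM$. By Lemma 4, $b$ varies in time by $\lesssim r$. The time average $\bar\psi$ therefore satisfies

$$
|A\bar\psi|=r^{-2}\big|(b\psi)(s+r^2)-(b\psi)(s)\big|\lesssim M/r.
$$

By (7), $\psi(s)$ is within $rM$ of a harmonic function on $B_4$. Hence it is within $rM$ of $\mathcal H$ on $B_3$.

Next, average (2) over a time interval of length $r^2$. By Lemma 4, $A\bar\theta=F+\bar f\sigma$ with $|F|\lesssim1/r$. Thus, at every time, $\theta-\theta(x_Q)$ is within $r$ of $\mathcal H$ on $B_3$. By Lemma 2, it has size $\lesssim r^\nu$. The same statements hold for $\tilde\theta$.

The coefficient $b$ is a smooth function of $(\theta,\tilde\theta)$. Taylor expansion about their values at $x_Q$ shows that $b(s)$ is within $r$ of $\mathcal H^{J_0-1}$. Hence $b\psi$ is within $rM$ of $\mathcal H^{J_0}$.

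Finally, $\phi-\phi_\infty+\mathcal G_{B_3}(b\psi)$ is harmonic in $B_3$ and has size $\lesssim M$. Estimate (7) and the definition of $\mathcal H'$ now give (14).

*Spatial error.* For $y\in Q\cap\Sigma_S$, we have $r^3\le\varepsilon(\varepsilon+|x-y|)^2$. In particular, cubes with $|x-x_Q|<10r$ have $r\asymp\varepsilon$, and there are boundedly many of them. The pairs $(Q,s)$ excluded from (14) thus have $s\le C\varepsilon^2$. The contribution of $f-\Pi f$ to (11) is

$$
\lesssim\int_0^{C\varepsilon^2}s^{-1/2}ds+\varepsilon\int_0^\infty\!\!\int(\varepsilon+\varrho)^{-d-1}e^{-cs}\,d\sigma\,ds\lesssim\varepsilon.
$$

*Temporal error.* Moving the convolution onto $\phi$, the contribution of $\Pi f-\tilde f$ is

$$
\lesssim\sum_Q\int_Q\|\phi(y,\cdot)-\varphi_Q*\phi(y,\cdot)\|_{L^1(\mathbb R)}\,d\sigma(y).
$$

Cubes with $|x-x_Q|<10r$ contribute $\lesssim\varepsilon$, by (9) and (13). On the other cubes, (8) gives

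$$
\|\psi(y,\cdot+\tau)-\psi(y,\cdot)\|_{L^1(\mathbb R)}\lesssim\tau^{1/2}|x-y|^{-d-1}.
$$

The two moment conditions in (13) then bound the integrand by $\lesssim r^3|x-y|^{-d-1}\le C\varepsilon(\varepsilon+|x-y|)^{1-d}$. Its integral over $\Sigma_S$ is $\lesssim\varepsilon$. ∎

### A.4 The streaming closure

Put $\omega=\varepsilon^{\nu/6}$ and $p=1+(d+2)/(2\nu)$. Fix an integer $J\ge2$ with $\omega^{J/2}\le\varepsilon^p$.

**Lemma 5.** *If $C_1$ is large, each $Q\in\mathcal Q$ has a small space $V_Q\subset L^{2J}(Q\cap\Omega)$, containing the constants, such that*

$$
\operatorname{dist}_{L^{2J}(Q\cap\Omega)}(\tilde\theta(t),V_Q)\lesssim r^{d/(2J)}\omega^{J/2}
$$

*for all $t$, all $|f|\le1$ and all laws in $\mathcal L$.*

*Proof.* Put $\theta_0=\tilde\theta(x_Q,t)$, $b_0=\beta'(\theta_0)$ and $w(y,s)=\tilde\theta(y,t+b_0s)-\theta_0$. With $g(y,s)=\tilde f(y,t+b_0s)$, we have

$$
\partial_sw+Aw=\partial_s\mathsf n(w)+g\sigma,\qquad\mathsf n(w)=w-\frac{\beta(\theta_0+w)-\beta(\theta_0)}{b_0}.
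$$

Note that $\mathsf n(0)=\mathsf n'(0)=0$. For $0\le j\le J$, let $Z_j$ be the cylinder at $(x_Q,0)$ of radius $(4-j/J)r$. By Lemma 2, $|w|\lesssim\omega$ on $Z_0$.

Divide the time interval of $Z_0$ into pieces of length $cr^2/l$. By (13), Taylor polynomials in $s$ of degree $l-3$ approximate $g$ on these pieces with error $\lesssim2^{-l}$. Their coefficients lie in the range of $\Pi$ on boundedly many cubes. For large $C_1$, the function $g$ is therefore uniformly within $\omega^{J+1}$ of a fixed small space $Y$.

Let $q_j=2J^{J+1-j}$. We construct fixed small spaces $E_j$ such that $w$ is within $\omega^{j+1}$ of $E_j$ in $\|\cdot\|_{q_j,Z_j}$. Start with $E_0=\{0\}$. For $j<J$, write

$$
w=w_j+\mathcal K(\mathbf 1_{Z_j}g\sigma)+\mathcal M(\mathbf 1_{Z_j}\mathsf n(w)).
$$

The remainder $w_j$ is caloric in $Z_j$, as one sees by mollifying in time and using the local energy estimate. By (F3), $\|w_j\|_{2,Z_j}\lesssim1$. Lemma 1 places $w_j$ within $\omega^{J+1}$ of a fixed small space $E_j'$ on $Z_{j+1}$. The second term is within $\omega^{J+1}$ of $\mathcal K(\mathbf 1_{Z_j}Y\sigma)$.

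For the third term, let $T$ be the Taylor polynomial of $\mathsf n$ of degree $J$. Let $v\in E_j$ approximate $w$, so that $\|v\|_{q_j,Z_j}\lesssim\omega$. Since $T$ has no constant or linear term, Hölder's inequality gives

$$
\|\mathsf n(w)-T(v)\|_{q_{j+1},Z_j}\lesssim\omega^{J+1}+\omega\|w-v\|_{q_j,Z_j}\lesssim\omega^{j+2}.
$$

By (F3), we may take $E_{j+1}=E_j'+\mathcal K(\mathbf 1_{Z_j}Y\sigma)+\mathcal M(\mathbf 1_{Z_j}E_j^J)$.

Finally, average over $s\in(-\omega^Jr^2,0)$. This costs a factor $\omega^{-1/2}$ in the normalized $L^{2J}$ norm. By Lemma 4, the average of $w$ is within $\omega^{J/2}$ of $w(\cdot,0)$. Let $V_Q$ be spanned by the constants and the averages of elements of $E_J$. ∎

**Ports.** Set $V=\bigoplus_QV_Q^J\subset L^2(\Omega)$, and let $P$ be the orthogonal projection onto $V$.

Tchakaloff's theorem states that a $k$-dimensional space of integrable functions has an exact positive quadrature with at most $k$ nodes (Bayer and Teichmann, 2006). The nodes may be chosen in any set of full measure. Apply it to $V_Q^{2J}$ on each $Q\cap\Omega$. This gives $\lesssim\varepsilon^{-\gamma_*}$ ports $x_j$ with weights $\mu_j>0$. Define $\Phi_V:V\to V$ by

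$$
\langle\Phi_V(v),\chi\rangle=\sum_j\mu_j\Phi(v(x_j))\chi(x_j)\qquad(\chi\in V).
$$

The quadrature reproduces the inner product of $V$, so $\operatorname{Lip}\Phi_V\le1-b_-$.

Let $v\in V_Q$ be the approximant from Lemma 5. The Taylor polynomial of degree $J-1$ of $\Phi(v)$ about $\theta_0$ lies in $V_Q^J$. The remainder is at most $C|v-\theta_0|^J$. The discrete and continuous $L^2$ norms of $(v-\theta_0)^J$ coincide and are $\lesssim r^{d/2}\omega^J$. Summing over cubes and using the Lipschitz bounds gives, at every time,

$$
\|\tilde\theta-P\tilde\theta\|_{L^2}+\|\Phi_V(P\tilde\theta)-\Phi(\tilde\theta)\|_{L^2}\lesssim\varepsilon^p. \tag{15}
$$

**Rates.** Partition $[\lambda_*,\Lambda)$, where $\Lambda\asymp\varepsilon^{-2p}$, into $O(L)$ intervals $[\lambda,\frac54\lambda)$. Choose $\lceil2pL\rceil$ distinct nodes $\lambda_i$ in each interval. Let $\pi_i$ be the associated Lagrange polynomials, extended by zero outside their interval. Add $\lambda_0=0$ and $\pi_0=\mathbf 1_{\{0\}}$.

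For $\lambda$ in one interval, polynomial interpolation gives

$$
1-(z+\lambda)\sum_i\frac{\pi_i(\lambda)}{z+\lambda_i}=\prod_i\frac{\lambda_i-\lambda}{z+\lambda_i}, \tag{16}
$$

with the product taken over the nodes of that interval. If $\operatorname{Re}z\ge-\lambda_*/2$, each factor has modulus at most $\frac12$. The product then has modulus at most $\varepsilon^p$.

In (5), set $U_ig=P\pi_i(A)(g\sigma)$, $C_i=P\pi_i(A)P$ and $\xi_i(0)=0$. Since $\|\sum_iC_i\|\le1$, the equation for $\vartheta$ is a contraction. Thus (5) is a globally Lipschitz ODE.

For the readout, put $\ell=\varepsilon^{1/\nu}$ and solve $\ell^2\dot\eta=\vartheta-\eta$ with $\eta(0)=0$. The prediction at $x$ is $\Theta^{-1}$ applied to the mean of $\eta$ over $B(x,\ell)$.

**Proposition 2** (Closure). *This model has $\lesssim\varepsilon^{-\gamma_*}$ states and ports. For all laws in $\mathcal L$ and all $|f|\le1$, its error on $\Sigma_O\times[0,\infty)$ is $\lesssim\varepsilon$. It depends on the law only through $\Phi$ and $\Theta^{-1}$. In the Kirchhoff case, a model with $\lesssim\varepsilon^{-m}$ states has the same accuracy.*

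*Proof.* The counts follow from (12). Let $\widehat{\mathcal K}$ have kernel $\sum_ie^{-\lambda_i\tau}\pi_i(A)$, and put $\widehat{\mathcal M}=\partial_t\widehat{\mathcal K}$. Equation (5) says that $\vartheta=P\widehat{\mathcal K}(\tilde f\sigma)+P\widehat{\mathcal M}\Phi_V(\vartheta)$. We use the norm

$$
\|w\|_T^2=\int_{-\infty}^Te^{-\lambda_*(T-t)}\|w(t)\|_{L^2}^2\,dt.
$$

By Plancherel's theorem, a causal multiplier is bounded in this norm by its supremum on $\operatorname{Re}z\ge-\lambda_*/2$. On that half-plane, $|z/(z+\lambda)|\le1$ for every eigenvalue $\lambda$. Hence (16) gives $\|\widehat{\mathcal M}\|\le1+\varepsilon^p$.

The approximations are exact at $\lambda=0$. For $\lambda\ge\lambda_*$, including $\lambda\ge\Lambda$, the symbol of $\widehat{\mathcal K}-\mathcal K$ is at most $C\varepsilon^p\lambda^{-1/2}$. That of $\widehat{\mathcal M}-\mathcal M$ is at most $C\varepsilon^p\lambda^{1/2}$. Subtracting (3) gives

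$$
\begin{aligned}
\vartheta-P\tilde\theta={}&P(\widehat{\mathcal K}-\mathcal K)(\tilde f\sigma)+P(\widehat{\mathcal M}-\mathcal M)\Phi(\tilde\theta)\\
&+P\widehat{\mathcal M}\big[\Phi_V(P\tilde\theta)-\Phi(\tilde\theta)\big]+P\widehat{\mathcal M}\big[\Phi_V(\vartheta)-\Phi_V(P\tilde\theta)\big].
\end{aligned}
$$

The first three terms are $\lesssim\varepsilon^p$, by (6), Lemma 2 and (15), respectively. The last is absorbed because $(1+\varepsilon^p)(1-b_-)\le1-b_-/2$. Thus $\|\vartheta-\tilde\theta\|_T\lesssim\varepsilon^p$ for every $T$.

By Lemma 2 and the Cauchy–Schwarz inequality, the local mean of $\eta$ differs from $\tilde\theta(x,t)$ by $\lesssim\ell^\nu+\ell^{-(d+2)/2}\varepsilon^p=2\varepsilon$. Proposition 1 completes the error bound.

In the Kirchhoff case, rescale time so that $\Phi=0$. Build the mesh from $H=\frac1{100}\min\{1,\varepsilon+\operatorname{dist}(\cdot,\Sigma_O)\}$. At most $CL\varepsilon^{-m}$ cubes meet $\Sigma_S$. Now $\phi(y,s)=G_s(x,y)$, extended by zero, is caloric away from $(x,0)$.

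Apply Lemma 1 with exponent $d+1$ to cylinders of radii $2r$ and $4r$. Let $W_Q$ be spanned by the constants and the final time slices of the resulting space. For $\varrho_Q\ge10r$, the distance in (14) is then at most $C\varepsilon e^{-cs}$. The other pairs again have $s\le C\varepsilon^2$. Replacing $f$ by $\Pi f$ therefore changes the trace by $\lesssim\varepsilon$. The field $\widehat{\mathcal K}(\Pi f\,\sigma)$ needs $O(L^2)\operatorname{rank}\Pi$ states, and the same readout applies. ∎

Replacing $\varepsilon$ by $\varepsilon/L^{C'}$, with $C'$ large, gives the upper bound in Theorem 1.

### A.5 Lower bounds for every streaming model

We use the following form of the Borsuk–Ulam theorem.

**(BU)** If $F:[-1,1]^M\to\mathbb R^n$ is continuous and $n<M$, then $F(a)=F(-a)$ for some $a$ with at least $M-n$ coordinates equal to $\pm1$.

Indeed, such points form the $n$-skeleton of the cube. This skeleton is $(n-1)$-connected, so it receives an odd continuous map from $S^n$ (Matoušek, 2003, Proposition 5.3.2).

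**Preheating.** Outside the Kirchhoff case, choose $\theta_0$ with $\beta''(\theta_0)\ne0$. Rescale time so that now $\beta'(\theta_0)=1$. Inject the total heat $|\Omega|\beta(\theta_0)$ with a constant source, and then wait. By Poincaré's inequality, the solution tends to $\theta_0$.

Consider two enthalpies $e,e'$ with the same mean and source. Testing their difference with $A^{-1}(e-e')$ shows that $\|A^{-1/2}(e-e')\|_{L^2}$ does not increase. By Lemma 2 and compactness, smallness in this norm implies uniform smallness. After a long enough wait, all subsequent responses are therefore uniformly as close as we wish to those starting from $\theta_0$. We may thus assume $\theta(\cdot,0)=\theta_0$, with an arbitrary initial model state.

Fix $x_0\in\Sigma_O$ and $\zeta\in C_c^\infty((t_1,T))$, where $t_1>0$. Put

$$
\Psi(y,s)=\int_s^T\zeta'(t)\,G_{t-s}(x_0,y)\,dt.
$$

This function is continuous for $s<t_1$ and bounded in $L^1(\Omega)$ uniformly in $s$.

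**Lemma 6.** *Fix $0<\delta<t_1/8$ and let $h\to0$. Suppose $|f|\le1$ and $f=h^4\partial_t^2f_2$, where $|f_2|\le C$ and $f_2$ is supported in $0<t<\delta$. Suppose also that $w_f=\mathcal K(f\sigma)$ satisfies $\|w_f\|_{L^2}^2\le Ch^3$. Then, uniformly over such sources,*

$$
\int\zeta(t)\big(\theta(x_0,t)-\theta_0\big)\,dt=\tfrac12\beta''(\theta_0)\int_0^{2\delta}\!\!\int_\Omega w_f^2\,\Psi\,dy\,ds+o(h^3).
$$

*Proof.* Norms are taken in $L^2(\Omega\times(0,T))$. Put $w=\theta-\theta_0$, $b_-=\inf\beta'$ and $b_+=\sup\beta'\ge1$. Then

$$
(b_+\partial_t+A)w=f\sigma+\partial_t\big[b_+w-\beta(\theta)+\beta(\theta_0)\big].
$$

Plancherel's theorem gives $\|w\|\le\|w_f\|+(1-b_-/b_+)\|w\|$. Thus $\|w\|\le Ch^{3/2}$, and Lemma 2 implies $\|w\|_\infty\to0$.

Put $\mathsf q(w)=\beta(\theta_0+w)-\beta(\theta_0)-w$. Since $w=w_f-\mathcal M\mathsf q(w)$, we obtain $\|w-w_f\|=o(h^{3/2})$ and

$$
\int\zeta(t)\,(w-w_f)(x_0,t)\,dt=\iint\mathsf q(w)\Psi.
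$$

Two integrations by parts in time and (F2) show that $w_f=O(h^4)$ at any fixed positive distance from the support of $f_2$. In particular, this holds for $t\ge2\delta$. Applying (F1) to the enthalpy then gives $w=o(h^{3/2})$ uniformly for $t\ge4\delta$. These times contribute $o(h^3)$ to the double integral. For $s\le4\delta$, the weight $\Psi$ is bounded, and $\mathsf q(w)=\frac12\beta''(\theta_0)w_f^2+o(h^3)$ in $L^1$. ∎

**Proposition 3** (Lower bounds). *For every law in $\mathcal L$ and all small $\varepsilon$, we have $N(\varepsilon)\ge c\varepsilon^{-m}$. If $\mathsf k/\mathsf c$ is not constant, then also $N(\varepsilon)\ge c\varepsilon^{-(d-1)/3}$.*

*Proof of the first bound.* Here we use zero initial data. The case $m=0$ is trivial. Otherwise, fix a large $K$. Choose $M\ge c_Kh^{-m}$ points $y_i\in\Sigma_S$ that are $Kh$-separated, each within distance $h$ of some $x_i\in\Sigma_O$. Use the sources

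$$
f_a=\sum_ia_i\mathbf 1_{B(y_i,h)\times(0,h^2)},\qquad a\in[-1,1]^M.
$$

Apply (F1) to the enthalpy at $(x_i,2h^2)$. The $i$-th pulse contributes $a_i$ times a number that is at least $ch$. The others contribute at most $Che^{-cK^2}$ in total. For large $K$, it follows that $a_iu(x_i,2h^2)\ge c'h$ whenever $|a_i|=1$.

If $n<M$, then (BU) gives such a vector $a$ for which $f_a$ and $f_{-a}$ lead to the same model state. One of the two errors is at least $c'h$. Take $h=2\varepsilon/c'$.

*Proof of the second bound.* Fix $y_0\in\Sigma_S$. The function $t\mapsto G_t(x_0,y_0)$ tends to $0$ or $\infty$ as $t\to0$, and to $1/|\Omega|$ as $t\to\infty$. It is not constant, so we can choose $\zeta$ with $\Psi(y_0,0)\ne0$. The constants in Steps 1–3 do not depend on $\delta$.

*Step 1: spatial patterns.* Choose $M\asymp(\delta/h)^{d-1}$ points $y_i\in\Sigma_S\cap B(y_0,\delta/2)$ that are $2h$-separated. Set

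$$
g_a(y)=\sum_ia_i\big(1-|y-y_i|/h\big)_+,\qquad S=Mh^{d-1}.
$$

Suppose $a\in[-1,1]^M$ has at least $M/2$ coordinates equal to $\pm1$. Then $\int g_a^2\,d\sigma\asymp S$, $\|g_a\|_{L^2(\Omega)}^2\le CSh$ and $\|\nabla g_a\|^2_{L^2(\Omega)}\le CS/h$.

Let $\mu_a$ be the spectral measure of $g_a\sigma$ for the operator $h^2A$. By (6),

$$
\mu_a([0,\Lambda])\le C\Lambda^{1/2}S/h\qquad(\Lambda\ge h^2). \tag{17}
$$

Splitting $\langle g_a\sigma,g_a\rangle$ at the spectral level $\Lambda_1$ gives

$$
cS\le C\big(\mu_a([0,\Lambda_1])\,Sh\big)^{1/2}+CS\Lambda_1^{-1/4}.
$$

Choose $\Lambda_1$ large and then $\Lambda_0$ small. Using (17) again, we obtain

$$
\mu_a([\Lambda_0,\Lambda_1])\ge cS/h. \tag{18}
$$

*Step 2: interaction of two pulses.* Let $\chi=\frac12\mathbf 1_{[0,1)}-\mathbf 1_{[1,2)}+\frac12\mathbf 1_{[2,3)}$. It is symmetric, and its Laplace transform is $(1-e^{-\lambda})^3/(2\lambda)$. It is also the second derivative of a bounded function supported in $[0,3]$. A *pulse* is a time translate of $g_a(y)\chi(t/h^2)$.

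For a mode with rate $\lambda>0$, the responses to impulses at times $s$ and $s'$ have inner product $e^{-\lambda|s-s'|}/(2\lambda)$. Consider two pulses with patterns $a,a'$, separated by a time gap $\Delta h^2\ge0$. Their linear responses have inner product, in $L^2(\Omega\times\mathbb R)$, equal to

$$
h^6\big\langle F(h^2A)e^{-\Delta h^2A}g_a\sigma,\;g_{a'}\sigma\big\rangle,\qquad F(\lambda)=\frac{(1-e^{-\lambda})^6}{8\lambda^3},\quad F(0)=0.
$$

By (18), this is at least $cSh^5$ when $\Delta=0$ and $a=a'$. By (17), its modulus is always at most $CSh^5(1+\Delta)^{-2}$. By Plancherel's theorem, a single response has squared norm at most $Ch^6\int\min\{1,\lambda^{-2}\}\,d\mu_a\le CSh^5$.

*Step 3: two indistinguishable histories.* Suppose $n\le M/2$. We build sources $f^\pm$ in $R\asymp\delta/(Kh^2)$ rounds, centered at the times $t_j=jKh^2$ and contained in $(0,\delta)$.

Assume that the two model states agree before round $j$. On $[t_j-3h^2,t_j)$, the source $f^\pm$ is a pulse with pattern $\pm a^{(j)}$. By (BU), we can choose $a^{(j)}$ as in Step 1 so that the states agree at time $t_j$. On $[t_j,t_j+3h^2)$, both sources are the pulse with pattern $a^{(j)}$. Outside the rounds, both vanish. By induction, the predictions agree for all $t\ge\delta$.

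Write $w_{f^\pm}=\pm W_1+W_2$, where $W_1$ and $W_2$ collect the first and second pulses of all rounds. Put $E=RSh^5$. For a large fixed $K$, Step 2 gives

$$
\|w_{f^+}\|^2-\|w_{f^-}\|^2=4\langle W_1,W_2\rangle\ge4(c-CK^{-2})E\ge cE,\qquad\|w_{f^\pm}\|^2\le CE.
$$

*Step 4: the true traces differ.* Let $\mathcal U=B(y_0,2\delta)\times(0,2\delta)$. Outside $\mathcal U$, the functions $w_{f^\pm}$ are $O_\delta(h^4)$. After time $\delta$ they have mean zero and decay exponentially. By Lemma 6,

$$
\Big|\int\zeta\,(\theta^+-\theta^-)(x_0,t)\,dt\Big|\ge\tfrac12|\beta''(\theta_0)|\Big(c|\Psi(y_0,0)|-C\operatorname*{osc}_{\mathcal U}\Psi\Big)E-o(h^3).
$$

Fix $\delta$ so small that the bracket is positive. Then $E\asymp h^3$, so the traces differ by at least $ch^3$ at some time in $(t_1,T)$. One of the two prediction errors is at least half of this. Taking $h=C\varepsilon^{1/3}$ shows that accuracy $\varepsilon$ requires $n>M/2\ge c\varepsilon^{-(d-1)/3}$. ∎

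This completes the proof of Theorem 1.

### A.6 Equal kernels with different responses

**Theorem 2** (Kernel reuse). *Let $\Omega=(0,1)^d$, with faces $\Sigma_S=\{x_d=0\}$ and $\Sigma_O=\{x_d=1\}$. Let $\alpha=1$ for $x_d<\frac12$ and $\alpha=4$ otherwise. Let $\alpha'$ be its reflection in $x_d=\frac12$. The two heat kernels agree on $\Sigma_O\times\Sigma_S\times(0,\infty)$. For every law in $\mathcal L$ with nonconstant $\mathsf k/\mathsf c$, some source with $|f|\le1$ produces different traces on $\Sigma_O$.*

*Proof.* The lateral cosine basis diagonalizes the kernel $G_t((\xi,1),(\eta,0))$, so this kernel is symmetric in $\xi$ and $\eta$. Reflection and the symmetry of $G_t$ give

$$
G_t'((\xi,1),(\eta,0))=G_t((\xi,0),(\eta,1))=G_t((\eta,1),(\xi,0)).
$$

This proves the first claim.

Preheat both media with the same source. The function $\overline\Psi(s)=\int\Psi(y,s)\,d\sigma(y)$ depends only on the restricted kernel, so it is common to both. As before, choose $\zeta$ and $\delta$ so that $\overline\Psi\ge c>0$ on $[0,2\delta]$. Use the spatially constant source

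$$
f=ch^4\partial_t^2\big(\chi_0(t)\cos(t/h^2)\big),\qquad0\ne\chi_0\in C_c^\infty((0,\delta)).
$$

Let $Y$ solve the heat equation on the half-line with unit diffusivity and inward flux $f$. By Plancherel's theorem, $\|Y\|_{L^2}^2=c\int|\hat f(\tau)|^2|\tau|^{-3/2}d\tau\asymp h^3$. Away from $\{0\}\times[0,\delta]$, both $Y$ and $\partial_xY$ are $O(h^4)$, uniformly and in $L^2$.

Let $a\in\{1,4\}$ be the conductivity next to $\Sigma_S$. Cutting off inside the first layer shows that $w_f=a^{-1/2}Y(x_d/\sqrt a,t)+O(h^4)$ for $t\le T$. Lemma 6 and the continuity of $\Psi$ now give

$$
\int\zeta(t)\big(\theta(x_0,t)-\theta_0\big)\,dt=\frac{\beta''(\theta_0)}{2\sqrt a}\int_0^{2\delta}\overline\Psi(s)\,\|Y(\cdot,s)\|_{L^2}^2\,ds+o(h^3).
$$

The integral on the right is of order $h^3$ and is the same for both media, whereas $a$ differs. The traces therefore differ for small $h$. ∎
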